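\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{setting}[definition]{Setting}
\newtheorem{assumptions}[definition]{Assumptions}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}

\title{How Heavy Are the Tails in Variational Monte Carlo?\\[0.2em]
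\large Minimal Bases, Neural Wave Functions and the Exact Tail of the Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grohs and Nobile proved that in Variational Monte Carlo (VMC) the local energy generically has no third moment and the gradient estimator has no moment of order $3/2$. Their theorem concerns $N$-electron Slater--Jastrow wave functions with at least $12(N-1)$ Slater-type functions per orbital, and they left backflow and neural-network ans\"atze open. We show that four functions per orbital suffice for every $N$. We also prove the result for Gaussian and fixed bases, for backflow, and for FermiNet and the Psiformer. In each case it holds on an open set of parameters of full measure. We then prove a matching upper bound: for almost every parameter of a sufficiently smooth ansatz, the tail of the gradient estimator is $(\kappa+o(1))t^{-3/2}$, where $\kappa$ is a finite integral over the nodal set. Coulomb cusps and unbounded support are allowed. The worst-case moment threshold $5/4$ extends to such wave functions as well. As a consequence of the tail law, the empirical gradient from $n$ independent samples has a $3/2$-stable limit at the scale $n^{-1/3}$.
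\end{abstract}

\section{Introduction}
\subsection{Motivation}
The ground-state energy of $N$ electrons with Hamiltonian $\cH=-\Delta+\cV$ is the infimum of the Rayleigh quotient over antisymmetric wave functions. VMC restricts the quotient to a parametrized family of real functions $\psi_\theta$ on $\R^{3N}$ and minimizes
\[
 \mathcal L(\theta):=\frac{\langle\cH\psi_\theta,\psi_\theta\rangle}{\|\psi_\theta\|_{L^2}^2}
\]
by a stochastic gradient method. One draws $X_\theta$ from the density $\psi_\theta^2/\|\psi_\theta\|_{L^2}^2$ and forms
\begin{equation}\label{eq:variables}
 E_\theta:=\frac{\cH\psi_\theta(X_\theta)}{\psi_\theta(X_\theta)},\qquad
 W_\theta:=\frac{\nabla_\theta\psi_\theta(X_\theta)}{\psi_\theta(X_\theta)},\qquad
 Z_\theta:=E_\theta W_\theta-\E[E_\theta]\,\E[W_\theta].
\end{equation}
Then $\mathcal L(\theta)=\E[E_\theta]$ and $\nabla\mathcal L(\theta)=2\E[Z_\theta]$. Antisymmetry forces $\psi_\theta$ to have zeros, and both quotients in \eqref{eq:variables} can blow up there. The resulting tails determine which convergence theorems apply and how accurate a batch of samples is.

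Grohs and Nobile \cite{GN} studied these tails rigorously. Their main theorem \cite[Theorem 2.4]{GN} treats Slater--Jastrow functions built from Slater-type orbitals with angular momenta up to $L$, with $K$ radial powers and with $I$ variable exponents. It states that if
\begin{equation}\label{eq:GNcondition}
 L\ge1\qquad\text{and}\qquad KI\ge 3N-3,
\end{equation}
then $\E|E_\theta|^3=\E|Z_\theta|^{3/2}=\infty$ on a dense open set of parameters. They also showed that $Z_\theta$ has all moments of order below $5/4$ when $\psi_\theta$ is an analytic function times a compactly supported cutoff \cite[Theorem 3.2]{GN}.

Several questions remain. Condition \eqref{eq:GNcondition} asks for $12(N-1)$ basis functions in each orbital, which is $204$ for argon. The theorem says nothing about backflow or FermiNet, for which its conclusion is conjectured in \cite[Remark 1.3]{GN}. A dense open set can have small measure, so a random parameter need not belong to it. Finally, the two theorems of \cite{GN} concern different classes of wave functions, so they do not determine the tail of $Z_\theta$ for either class.

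\subsection{Contributions}
We address these questions in three steps.

\subsubsection{Non-Existence of Moments}
Our main result removes the condition $KI\ge3N-3$ and covers neural wave functions.

\begin{theorem}[Colloquial Version of Theorem \ref{thm:main}]
Consider a system with at least two electrons of equal spin and one of the following ans\"atze, with any number of determinants:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Slater--Jastrow with variable-exponent Slater-type or Gaussian orbitals, where $L\ge1$ and $K,I\ge1$ are arbitrary;
\item the same ansatz with an analytic, translation-equivariant backflow;
\item FermiNet or the Psiformer;
\item Slater--Jastrow over a fixed nondegenerate basis of at least $N+1$ functions.
\end{enumerate}
Then for all $\theta$ in an open set of full Lebesgue measure,
\[
 \liminf_{t\to\infty}t^3\,\Prob(|E_\theta|>t)>0\qquad\text{and}\qquad
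 \liminf_{t\to\infty}t^{3/2}\,\Prob(|Z_\theta|>t)>0 .
\]
In particular, $\E|E_\theta|^3=\E|Z_\theta|^{3/2}=\infty$.
\end{theorem}

Neither $L\ge1$ nor the number $N+1$ can be lowered; see Remark \ref{rem:sharp}.

In \cite{GN}, a zero of $\psi_\theta$ is held fixed while the derivatives at that point are changed by Hermite interpolation. This is the step that needs a large basis. We let the zero move instead. Each ansatz above is linear in the coefficients $c$ of one column of its determinants, and Sard's theorem shows that a node which moves with $c$ almost surely produces heavy tails. The main difficulty is to prove that such a node exists for almost every value of the nonlinear parameters. For this we follow a loop that exchanges two electrons. The wave function has an odd number of zeros on the loop, and Lemma \ref{lem:parity} shows that an even number of them are independent of $c$. This parity only has to be checked at one value of the nonlinear parameters, which is why the argument applies to deep networks.

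\subsubsection{Existence of Moments}
The second result shows that the lower bound for $Z_\theta$ has the right order, and identifies the constant.

\begin{theorem}[Colloquial Version of Theorems \ref{thm:tail} and \ref{thm:worst}]
Let $\psi_\theta$ be smooth in $\theta$, exponentially decaying, and smooth in space apart from cusps at collisions. Then for almost every $\theta$,
\[
 \lim_{t\to\infty}t^{3/2}\,\Prob(|Z_\theta|>t)
 =\frac{2}{3\|\psi_\theta\|_{L^2}^2}\int_{\{\psi_\theta=0,\ \nabla_\theta\psi_\theta\ne0\}}
 \frac{|\Delta\psi_\theta|^{3/2}\,|\nabla_\theta\psi_\theta|^{3/2}}{|\nabla\psi_\theta|}\,dS<\infty .
\]
Moreover, for $p<5/4$ the moment $\E|Z_\theta|^p$ is finite and locally bounded at every $\theta$ with $\psi_\theta\neq0$.
\end{theorem}

For the usual Slater--Jastrow functions, FermiNet and the Psiformer, it follows that at almost every parameter
\[
 \E|Z_\theta|^p<\infty\quad\Longleftrightarrow\quad p<3/2 .
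\]
The upper bound needs no information on the singularities of the nodal set. It comes from a maximal inequality in the parameter variable.

\begin{remark}
The statement about $5/4$ gives the extensions to unbounded support and to cusps that are asked for in \cite[Remarks 1.9 and 1.10]{GN}. The generic threshold $3/2$ is anticipated in \cite[Remark 1.6]{GN} for compactly supported functions whose zeros are regular. That argument does not reach three or more fermions of equal spin, because the gradient of a smooth antisymmetric function vanishes wherever three particles meet.
\end{remark}

\subsubsection{Fluctuations of the Empirical Gradient}
We obtain the limiting distribution of the large values of the whole vector $Z_\theta$. Theorem \ref{thm:stable} deduces that the error of the unclipped gradient estimator with $n$ independent samples, multiplied by $n^{1/3}$, converges to an explicit $3/2$-stable law.

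\begin{remark}
All wave functions in this paper are real. For $E_\theta$ we prove a lower tail bound only. The upper bounds for $Z_\theta$ require smoothness in $\theta$, so we do not claim them for backflow combined with orbitals that have cusps.
\end{remark}

\subsection{Related Work}
The exponents $3$ and $3/2$ are known in physics from formal expansions at a regular nodal surface. Trail \cite{Trail} derived the tail of the local energy and discussed generalized central limit theorems. Forces and optimization are treated in \cite{BHTN,TM}, and a regularized gradient estimator is proposed in \cite{PW}. Wan, Wiersema and Zhang \cite{WWZ} state the tail $t^{-3/2}$ and the rate $n^{-1/3}$ for the gradient, and support them numerically. Our contribution is to prove these predictions for concrete ans\"atze. This requires showing that the constant in the expansion is neither zero nor infinite, and that singular nodes, cusps and spatial infinity add nothing to it.

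The closest rigorous work is \cite{GN}, and we know of no later strengthening of its moment theorems. We take two ideas from it. One is that a regular zero with nonvanishing Laplacian produces heavy tails and survives perturbations \cite[Lemmas 2.5 and 2.6]{GN}. The other is to find zeros by exchanging two electrons along a circle \cite[Lemma 2.10]{GN}. Convergence of VMC under stronger moment assumptions is proved in \cite{ADGL}.

Several of our tools are classical. Lemma \ref{lem:sard} is an argument of Bertini--Sard type. Lemma \ref{lem:cover} replaces a smooth function by Taylor polynomials on small intervals, as in Yomdin's quantitative Sard theorem \cite{Yomdin}. Related one-dimensional integrability estimates are due to Ghisi and Gobbino \cite{GG}. The passage from regularly varying tails to a multivariate stable limit goes back to Rva\v{c}eva \cite{Rvaceva}.

\subsection{Notation}
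We write $[N]:=\{1,\dots,N\}$, $d:=3N$ and $\x=(x_1,\dots,x_N)\in\R^d$. The linear map $\tau$ exchanges $x_1$ and $x_2$. The symbols $\nabla$ and $\Delta$ refer to the space variables, and $dS$ is the $(d-1)$-dimensional Hausdorff measure. Slater determinants are written $|h_1,\dots,h_n\rangle:=\det(h_a(x_j))_{j,a\in[n]}$. Analytic means real-analytic. The constant $C$ may change from line to line.

\subsection{Outline}
Section \ref{sec:non} contains the lower tail bounds, Section \ref{sec:ex} the upper bounds and the exact tail, and Section \ref{sec:stable} the stable limit.

\section{Non-existence of Moments for Determinantal Ans\"atze}\label{sec:non}
\subsection{Formulation of the Main Result}
We first fix the Hamiltonian and then the wave functions.

\begin{setting}[Hamiltonian]\label{set:H}
Let $N\ge2$, and let $R_1=0,R_2,\dots,R_M\in\R^3$ be the nuclei. Let $\Sigma$ be the set of configurations in which two electrons coincide or an electron is at a nucleus, and put $\Omega:=\R^d\setminus\Sigma$. Let $\cV\in C(\Omega)$ be such that $\cH=-\Delta+\cV$ is bounded from $H^2(\R^d)$ to $L^2(\R^d)$.

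An \emph{ansatz} is a family of real functions $\psi_\theta\in H^2(\R^d)$ with $\nabla_\theta\psi_\theta\in L^2$, indexed by an open set $\Theta\subset\R^P$. Whenever $\psi_\theta\ne0$, the variables $E_\theta,W_\theta,Z_\theta$ are defined by \eqref{eq:variables}. Note that $E_\theta$ and $W_\theta$ have finite second moments.
\end{setting}

\begin{setting}[Determinantal Ans\"atze]\label{set:ansatz}
Assume Setting \ref{set:H}. Let $\cJ_\beta>0$ be a $\tau$-invariant Jastrow factor, with $\beta$ in an open set $\cB$. Assume that $\cJ_\beta(\x)$ and its $\x$-derivatives up to order two are continuous on $\cB\times\Omega$. The parameter $\beta$ may be absent. For $B\ge1$ let
\[
 \psi_\theta(\x)=\cJ_\beta(\x)\sum_{b=1}^B\det\big(\phi^b_{j,a}(\x)\big)_{j,a\in[N]},
\]
with entries of one of the four types below. The vector $\theta$ collects all parameters. Linear coefficients range over $\R$, exponents $\alpha$ over $(0,\infty)$, and $\omega$ over an open convex set.
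\begin{description}
\item[(SJ) Variable exponents.] Let $L,K,I\ge1$, and let $\rho(x)=|x|$ or $\rho(x)=|x|^2$. Then $\phi^b_{j,a}=h^b_a(x_j)$ with
\[
 h_a^b(x)=\sum_{l=0}^L\sum_{m=-l}^l\sum_{k=0}^{K-1}\sum_{i=1}^I
 c^{a,b}_{l,m,k,i}\,Y_{l,m}\Big(\frac{x}{|x|}\Big)|x|^{l+k}e^{-\alpha^{a,b}_i\rho(x)},
\]
where $Y_{l,m}$ are the real spherical harmonics. Sums of the same kind centred at the other nuclei may be added.

\item[(BF) Backflow.] With $h^b_a$ as in (SJ), $\phi^b_{j,a}=h^b_a(y_j(\omega,\x))$. The map $y=(y_1,\dots,y_N)$ is analytic in $(\omega,\x)$ for $\x\in\Omega$, commutes with $\tau$, and is the identity for some $\omega_0$. Unless the orbitals are analytic on all of $\R^3$, we require each $y_j(\omega,\cdot):\Omega\to\R^3$ to be a submersion. This is automatic if $y$ commutes with translations or is a local diffeomorphism.

\item[(NN) Neural orbitals.] Let $2\le n\le N$, and put $s_j={\uparrow}$ for $j\le n$ and $s_j={\downarrow}$ for $j>n$. Then
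\[
 \phi^b_{j,a}=\big(w_a^{b,s_j}\cdot\mathbf h_j(\omega,\x)\big)\sum_{\mu=1}^M\pi_{a,\mu}^{b,s_j}\exp\big(-\alpha_{a,\mu}^{b,s_j}|x_j-R_\mu|\big).
\]
In the block-diagonal variant, the entries with $s_j\ne s_a$ are zero instead. The feature vectors $\mathbf h_j$ are analytic in $(\omega,\x)$ for $\x\in\Omega$ and equivariant under $\tau$. For some $\omega_0$ and all $j$, two fixed components of $\mathbf h_j(\omega_0,\x)$ equal a nonzero constant and $g(x_j)$, where $g\in C(\R^3)$ is not a radial function.

\item[(FB) Fixed basis.] Here $\phi^b_{j,a}=h^b_a(x_j)$, where the $h_a^b$ range over a space $V$ of functions analytic away from the nuclei, with $N+1\le\dim V<\infty$. The space is \emph{nondegenerate}: the linear map $f\mapsto(f(y),\nabla f(y))$ on $V$ has rank at least $3$ for some $y$, and $f\mapsto(f(y'),\Delta f(y'))$ has rank $2$ for some $y'$, where $y,y'$ are not nuclei. In this case we also assume that $\cB$ is convex, that $\cJ$ is analytic on $\cB\times\Omega$, and that $\cJ_{\beta_0}\equiv1$ for some $\beta_0$.
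\end{description}
\end{setting}

\begin{remark}[FermiNet and Psiformer]\label{rem:networks}
FermiNet \cite{Pfau}, with the isotropic envelopes of \cite{Spencer}, is of type (NN) for every depth and width. Its layers are analytic, and its orbital bias provides the constant feature. To obtain $g$, set all hidden weights and biases to zero, except for the weights that connect the first components of consecutive one-electron layers, which we set to $1$. The first output feature is then a strictly increasing function of the first coordinate of $x_j$.

The Psiformer \cite{Psiformer} of width at least two is of type (NN) if electrons $1$ and $2$ have equal spin. Its output weights do not depend on the spin, so we take $n=N$. Set all weights in the attention and $\tanh$ layers to zero. A suitable input projection and the residual connections then give the feature $g(x)=(e_1\cdot x)\log(1+|x|)/|x|$, and one bias gives a constant feature.
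\end{remark}

\begin{theorem}\label{thm:main}
Assume Setting \ref{set:ansatz}. There is an open set $\cO\subset\Theta$ with Lebesgue-null complement such that for every $\theta\in\cO$ we have $\psi_\theta\ne0$ and
\begin{equation}\label{eq:lower}
 \liminf_{t\to\infty}t^3\,\Prob(|E_\theta|>t)>0,\quad
 \liminf_{t\to\infty}t^3\,\Prob(|W_\theta|>t)>0,\quad
 \liminf_{t\to\infty}t^{3/2}\,\Prob(|Z_\theta|>t)>0 .
\end{equation}
In particular, $\E|E_\theta|^3=\E|W_\theta|^3=\E|Z_\theta|^{3/2}=\infty$ on $\cO$. The set $\cO$ does not depend on $\cV$.
\end{theorem}

An open set of full measure is dense, also in the parameter set of \cite{GN}, which allows zero exponents. So \cite[Theorem 2.4]{GN} for $N\ge2$ follows from the special case (SJ) with $\rho(x)=|x|$, one nucleus and $KI\ge3N-3$.

\begin{remark}[Sharpness of the hypotheses]\label{rem:sharp}
The theorem fails for $L=0$. Take $N=2$, $K=I=B=1$, $\rho(x)=|x|$ and $\cJ\equiv1$, and write $r_j=|x_j|$. Every nonzero $\psi_\theta$ is a multiple of $e^{-u(r_1+r_2)}\sinh(v(r_1-r_2))$ with $u>|v|>0$, and
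\[
 \frac{\Delta\psi_\theta}{\psi_\theta}=2u^2+2v^2-2u\Big(\frac1{r_1}+\frac1{r_2}\Big)-\frac{2v(r_1-r_2)\coth(v(r_1-r_2))}{r_1r_2}.
\]
Since $|s\coth s|\le1+|s|$, we get $|E_\theta|\le|\cV|+C(1+r_1^{-1})(1+r_2^{-1})$ and $|W_\theta|\le C(1+r_1+r_2)$. Hence $Z_\theta$ has finite variance. The theorem also fails in (FB) if $\dim V=N$ and $\cJ\equiv1$. All $\psi_\theta$ are then proportional, so $W_\theta$ is deterministic.
\end{remark}

\subsection{Proof of the Main Result}
We derive Theorem \ref{thm:main} from a criterion that uses only the following structure.

\begin{setting}[Linear Read-Out]\label{set:readout}
Assume Setting \ref{set:H}, and let $\cJ_\beta$ be a Jastrow factor as in Setting \ref{set:ansatz}. Let $\cA$ be open and convex, let $\Theta=\cB\times\cA\times\R^q$, and let
\[
 \psi_\theta=c\cdot\Psi_{\beta,\eta},\qquad \Psi_{\beta,\eta}:=\cJ_\beta\,\Phi_\eta,\qquad\theta=(\beta,\eta,c).
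\]
Here $\Phi:\cA\times\Omega\to\R^q$ is continuous, satisfies $\Phi_\eta(\tau\x)=-\Phi_\eta(\x)$, and is analytic on an open set $\cD\subset\cA\times\Omega$. We assume that for every compact segment $\Lambda\subset\cA$ the closed set
\[
 \Sigma_\Lambda:=\{\x\in\R^d:\ \Lambda\times\{\x\}\not\subset\cD\}
\]
has $(d-1)$-dimensional measure zero. This holds in particular if $\cD=\cA\times\Omega$.

Put $U_\eta:=\{\x:(\eta,\x)\in\cD,\ \Phi_\eta(\x)\ne0\}$. A point $\x\in U_\eta$ is a \emph{good zero} of $\psi_\theta$ if
\[
 \psi_\theta(\x)=0,\qquad\nabla\psi_\theta(\x)\ne0,\qquad\Delta\psi_\theta(\x)\ne0 .
\]
Let $\cO$ be the set of all $\theta$ for which $\psi_\theta$ has a good zero.
\end{setting}

The first lemma is a tail version of \cite[Lemmas 2.5 and 2.6]{GN}.

\begin{lemma}\label{lem:goodzero}
In Setting \ref{set:readout}, the set $\cO$ is open, and \eqref{eq:lower} holds for all $\theta\in\cO$.
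\end{lemma}
\begin{proof}
Let $\x$ be a good zero of $\psi_\theta$. Apart from $\psi_\theta(\x)=0$, the conditions on a good zero hold on a neighbourhood of $(\theta,\x)$. The function $\psi_\theta$ takes both signs on each small ball $U$ around $\x$, and so does $\psi_{\theta'}$ for $\theta'$ close to $\theta$. Hence $\psi_{\theta'}$ has a good zero in $U$.

Since $\nabla_c\psi_\theta=\Psi_{\beta,\eta}$, we can choose $U$ and $\delta>0$ with $|\cH\psi_\theta|\ge\delta$ and $|\nabla_\theta\psi_\theta|\ge\delta$ on $U$. Using $\psi_\theta$ as one of the local coordinates at $\x$, we get $\int_{U\cap\{|\psi_\theta|<\varepsilon\}}\psi_\theta^2\ge\varepsilon^3/C$ for small $\varepsilon$. On this domain of integration $|E_\theta|$ and $|W_\theta|$ exceed $\delta/\varepsilon$, and $|Z_\theta|\ge\delta^2/\varepsilon^2-C$.
\end{proof}

The next lemma supplies the moving nodes. The order of a zero of a vector-valued function is the smallest order among its components.

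\begin{lemma}\label{lem:parity}
Let $F$ be an $\R^q$-valued analytic function on a neighbourhood of $[0,1]\times\R$. Suppose that $F(s,t+\pi)=-F(s,t)$ and that $F(0,t)\ne0$ for all $t$. Then for all but finitely many $s\in[0,1]$ the following holds: for almost every $c\in\R^q$, the function $c\cdot F(s,\cdot)$ changes sign at a point $t$ with $F(s,t)\ne0$.
\end{lemma}
\begin{proof}
If $F(s,\cdot)\not\equiv0$, let $\nu(s)$ be the sum of the orders of its zeros in $\R/\pi\mathbb Z$. We claim that each $s_0\in[0,1]$ has a punctured neighbourhood on which $\nu$ is defined and has constant parity.

By the identity theorem, not all $\partial_s^lF(s_0,\cdot)$ vanish identically. Dividing $F$ by a power of $s-s_0$ does not change $\nu(s)$ for $s\ne s_0$, so we may assume that $F(s_0,\cdot)\not\equiv0$. Let $t_1,\dots,t_r$ be its zeros modulo $\pi$. For $s$ near $s_0$, all zeros of $F(s,\cdot)$ lie near these points.

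The real convergent power series at $(s_0,t_i)$ form a Noetherian local ring of dimension two with unique factorization \cite{Ruiz}. Write $F=p_i\tilde F_i$, where $p_i$ is a greatest common divisor of the components of $F$. Prime ideals of height one are principal, so none of them contains all components of $\tilde F_i$. These components therefore generate an ideal that contains powers of $s-s_0$ and of $t-t_i$. Thus $\tilde F_i$ has no zero in a punctured neighbourhood of $(s_0,t_i)$.

Since $p_i(s_0,\cdot)\not\equiv0$, the Weierstrass preparation theorem allows us to take for $p_i$ a monic polynomial in $t$, of some degree $k_i\ge0$. Its coefficients are real and analytic in $s$, and all its roots tend to $t_i$ as $s\to s_0$. For $s\ne s_0$ close to $s_0$, the zeros of $F(s,\cdot)$ near $t_i$ are the real roots of $p_i(s,\cdot)$, with the same multiplicities. Nonreal roots come in conjugate pairs. Hence $\nu(s)\equiv k_1+\dots+k_r\pmod 2$ on both sides of $s_0$, which proves the claim.

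Since $[0,1]$ is compact and connected, the parity of $\nu$ is constant outside a finite set. It is even, because $\nu=0$ near $s=0$.

Fix $s$ with $\nu(s)$ even. For $c$ outside finitely many hyperplanes, the function $f:=c\cdot F(s,\cdot)$ is not identically zero and has the same order as $F(s,\cdot)$ at each zero of $F(s,\cdot)$. As $f(t+\pi)=-f(t)$, the orders of the zeros of $f$ modulo $\pi$ have an odd sum. So $f$ has a zero of odd order at which $F(s,\cdot)$ does not vanish.
\end{proof}

\begin{lemma}\label{lem:sard}
Let $T\subset\R$ be open, $F\in C^1(T,\R^q\setminus\{0\})$ and $G\in C(T,\R^q)$. Suppose that $F(t)$ and $G(t)$ are linearly independent for almost every $t$. Then for almost every $c\in\R^q$, each zero $t$ of $c\cdot F$ satisfies $c\cdot F'(t)\ne0$ and $c\cdot G(t)\ne0$.
\end{lemma}
\begin{proof}
After covering $T$ by $q$ open sets and relabelling, we may assume that $F_q\ne0$ on $T$. The solutions $c$ of $c\cdot F(t)=0$ are then parametrized by the $C^1$ map
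\[
 \Gamma:T\times\R^{q-1}\to\R^q,\qquad
 \Gamma(t,\hat c):=\Big(\hat c,\,-\sum_{k<q}\hat c_kF_k(t)/F_q(t)\Big).
\]
Its Jacobian determinant is $\pm\,\Gamma(t,\hat c)\cdot F'(t)/F_q(t)$. By Sard's theorem for $C^1$ maps in equal dimensions, the first condition fails only for a null set of $c$. For almost every $t$, the linear form $\hat c\mapsto\Gamma(t,\hat c)\cdot G(t)$ is nonzero. Hence $\{(t,\hat c):\Gamma(t,\hat c)\cdot G(t)=0\}$ is a null set, and so is its image under $\Gamma$.
\end{proof}

We combine the two lemmas into the announced criterion.

\begin{proposition}\label{prop:criterion}
Assume Setting \ref{set:readout} and the following two conditions.
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item For some $\eta_0\in\cA$ there is a path in $\Omega$ from a point $\x$ to $\tau\x$ on which $\Phi_{\eta_0}$ has no zero.
\item For every $\beta$, the vectors $\Psi_{\beta,\eta}(\x)$ and $\Delta\Psi_{\beta,\eta}(\x)$ are linearly independent for almost every $(\eta,\x)\in\cD$.
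\end{enumerate}
Then $\cO$ has full measure in $\Theta$.
\end{proposition}
\begin{proof}
\emph{Step 1: there is a moving node.} Let $\cO_1$ be the set of $(\eta,c)$ such that $c\cdot\Phi_\eta$ takes both signs on some closed ball contained in $U_\eta$. This set is open. We show that it has full measure.

Let $U$ be the connected component of $\{\x\in\Omega:\Phi_{\eta_0}(\x)\ne0\}$ that contains the path from (A). Then $\tau U=U$. Fix $\eta_1\in\cA$, and let $\Lambda$ be the segment from $\eta_0$ to $\eta_1$. A closed set of $(d-1)$-dimensional measure zero does not disconnect a domain in $\R^d$. So
\[
 U':=U\setminus(\Sigma_\Lambda\cup\tau\Sigma_\Lambda)
\]
is open, nonempty, connected and $\tau$-invariant. It therefore contains a continuous curve $\gamma:\R\to U'$ with $\gamma(t+\pi)=\tau\gamma(t)$. The Fej\'er means of $\gamma$ have the same symmetry and converge uniformly, so we may take $\gamma$ to be a trigonometric polynomial.

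Now Lemma \ref{lem:parity} applies to $F(s,t):=\Phi_{\eta_0+s(\eta_1-\eta_0)}(\gamma(t))$. For all but finitely many $\eta\in\Lambda$, it gives $(\eta,c)\in\cO_1$ for almost every $c$. Since $\eta_1$ was arbitrary, integration in polar coordinates around $\eta_0$ shows that $\cO_1$ has full measure.

\emph{Step 2: a moving node contains a good zero.} Fix $\beta$. By (B), for almost every $\eta$ the vectors $\Psi_{\beta,\eta}$ and $\Delta\Psi_{\beta,\eta}$ are independent on $U_\eta$ outside a null set $D$. Fix such an $\eta$. For each pair of open balls with rational centres and radii, Fubini's theorem gives a line that meets both balls and meets $D$ in a set of length zero.

Apply Lemma \ref{lem:sard} to the restrictions of $\Psi_{\beta,\eta}$ and $\Delta\Psi_{\beta,\eta}$ to the part of each such line that lies in $U_\eta$. There are countably many lines. Hence, for almost every $c$, every zero of $\psi_\theta$ in $U_\eta$ that lies on one of them is good.

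Suppose in addition that $(\eta,c)\in\cO_1$. Then one of the lines meets both the positive and the negative set of $\psi_\theta$ inside a ball contained in $U_\eta$. It passes through a zero in that ball, so $\theta\in\cO$. As $\cO$ is open, and thus measurable, Fubini's theorem finishes the proof.
\end{proof}

It remains to check (A) and (B). For the first three types, both follow from the presence of two simple determinants in the ansatz.

\begin{definition}\label{def:core}
An ansatz as in Setting \ref{set:readout} \emph{has a core} if the following holds. There are
\begin{itemize}[itemsep=0pt]
\item an integer $2\le n\le N$ and a choice $\rho(x)=|x|$ or $\rho(x)=|x|^2$,
\item a nonradial function $g\in C(\R^3)$ that is analytic away from the nuclei,
\item an analytic function $\chi\not\equiv0$ on $\Omega$ that depends only on $x_{n+1},\dots,x_N$,
\end{itemize}
such that for each $\alpha\in(0,\infty)^n$ there is $\eta(\alpha)\in\cA$ for which both
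\[
 \Phi^0_\alpha:=\chi\cdot|e^{-\alpha_1\rho},e^{-\alpha_2\rho},\dots,e^{-\alpha_n\rho}\rangle
 \quad\text{and}\quad
 \Phi^1_\alpha:=\chi\cdot|g\,e^{-\alpha_1\rho},e^{-\alpha_2\rho},\dots,e^{-\alpha_n\rho}\rangle
\]
are linear combinations of the components of $\Phi_{\eta(\alpha)}$.
\end{definition}

\begin{lemma}\label{lem:core}
An ansatz with a core satisfies (A) and (B).
\end{lemma}
\begin{proof}
We have $\nabla\rho\times\nabla g\not\equiv0$, since $g$ is not radial. We also have $\nabla\rho\cdot\nabla g\not\equiv0$, since otherwise $g$ would be constant on rays and hence equal to $g(0)$. By analyticity, both functions are nonzero almost everywhere.

\emph{Proof of (A).} Fix $\alpha$ with distinct entries. A nontrivial real exponential sum with $k$ terms has at most $k-1$ real zeros. Therefore
\begin{equation}\label{eq:cheb}
 \det(e^{-\alpha_ar_j})\ne0\qquad\text{for distinct real numbers }r_j,
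\end{equation}
and the same holds for every subfamily of the exponents.

Choose a point $y$, not a nucleus, with $\nabla\rho(y)\times\nabla g(y)\ne0$. Choose $x_3,\dots,x_N$ such that $y,x_3,\dots,x_N$ and the nuclei are distinct, the numbers $\rho(y),\rho(x_3),\dots,\rho(x_n)$ are distinct, and $\chi\ne0$. Near $y$, the functions $\rho$ and $g$ are two of three local coordinates. So for small $\varepsilon>0$ there is a $2\pi$-periodic curve $z$ close to $y$ with
\[
 \rho(z(t))=\rho(y)+\varepsilon\cos t,\qquad g(z(t))=g(y)+\varepsilon\sin t .
\]
The path $(z(t),z(t+\pi),x_3,\dots,x_N)$, $t\in[0,\pi]$, lies in $\Omega$ and joins a point to its image under $\tau$. For $t\ne\pi/2$ we have $\Phi^0_\alpha\ne0$ by \eqref{eq:cheb}. For $t=\pi/2$, subtracting the second row from the first gives
\[
 \Phi^1_\alpha=2\varepsilon\,\chi\,e^{-\alpha_1\rho(y)}\det\big(e^{-\alpha_a\rho(x_j)}\big)_{2\le j,a\le n}\ne0 .
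\]
So (A) holds with $\eta_0=\eta(\alpha)$.

\emph{Proof of (B).} Fix $\beta$. For almost every $\x$, the numbers $\rho(x_1),\dots,\rho(x_n)$ are distinct, $\chi(\x)\ne0$, and $(\nabla\rho\cdot\nabla g)(x_1)\ne0$. For such $\x$ consider
\[
 w(\alpha):=\big(\cJ_\beta\Phi^0_\alpha\,\Delta(\cJ_\beta\Phi^1_\alpha)-\cJ_\beta\Phi^1_\alpha\,\Delta(\cJ_\beta\Phi^0_\alpha)\big)(\x).
\]
For a permutation $\sigma$ of $[n]$ put $\rho_\sigma:=(\rho(x_{\sigma(a)}))_{a\in[n]}$. Expanding both determinants gives
\[
 w(\alpha)=\sum_{\sigma,\sigma'}p_{\sigma,\sigma'}(\alpha)\,e^{-\alpha\cdot(\rho_\sigma+\rho_{\sigma'})}
\]
with polynomials $p_{\sigma,\sigma'}$. The vectors $\rho_\sigma$ are distinct and have the same length. Hence $\rho_\sigma+\rho_{\sigma'}=2\rho_{\mathrm{id}}$ only for $\sigma=\sigma'=\mathrm{id}$. Apply the identity $u\Delta(gu)-gu\Delta u=u^2\Delta g+2u\nabla g\cdot\nabla u$ with $g=g(x_1)$ and $u=\cJ_\beta\chi e^{-\alpha\cdot\rho_{\mathrm{id}}}$. This yields
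\[
 p_{\mathrm{id},\mathrm{id}}(\alpha)=(\cJ_\beta\chi)^2\Big(\Delta g(x_1)+2\nabla g(x_1)\cdot\nabla_{x_1}\log\cJ_\beta-2\alpha_1(\nabla\rho\cdot\nabla g)(x_1)\Big).
\]
The coefficient of $\alpha_1$ is nonzero, whatever the Jastrow factor is. Exponentials with distinct frequencies are linearly independent over the polynomials, so $w\not\equiv0$. Thus $w(\alpha)\ne0$ for some $\alpha$ with positive rational entries.

For each such rational vector $\alpha$, let $\cA_{\alpha,\x}$ be the set of $\eta\in\cA$ with $[\eta(\alpha),\eta]\times\{\x\}\subset\cD$. It is open and star-shaped about $\eta(\alpha)$. Every $\Sigma_\Lambda$ is a null set. By Fubini's theorem, for almost every $\x$ all of the countably many sets $\cA_{\alpha,\x}$ therefore have full measure in $\cA$.

The $2\times2$ minors of the matrix $(\Psi_{\beta,\eta}(\x),\Delta\Psi_{\beta,\eta}(\x))$ are analytic functions of $\eta\in\cA_{\alpha,\x}$. If $w(\alpha)\ne0$, one of them is nonzero at $\eta(\alpha)$, and hence at almost every $\eta$. This proves (B).
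\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c$ consist of the linear coefficients of the first columns of all $B$ determinants. In (NN) these are the vectors $w_1^{b,s}$. Let $\eta$ consist of the other parameters of the determinants. Then $\psi_\theta=\cJ_\beta\,c\cdot\Phi_\eta$. By Lemma \ref{lem:goodzero} and Proposition \ref{prop:criterion}, it suffices to specify $\cD$ and to verify (A) and (B).

\emph{Type (SJ).} Take $\cD=\cA\times\Omega$. Given $\alpha\in(0,\infty)^N$, set all exponents of $h_a^1$ equal to $\alpha_a$, and choose the coefficients so that $h^1_a=e^{-\alpha_a\rho}$ for $a\ge2$. Since $L\ge1$, we can choose $c$ so that $h_1^b=0$ for $b\ge2$ and $h^1_1$ is either $e^{-\alpha_1\rho}$ or $(e_1\cdot x)e^{-\alpha_1\rho}$. This is a core with $n=N$, $\chi=1$ and $g(x)=e_1\cdot x$, and Lemma \ref{lem:core} applies.

\emph{Type (BF).} The same core occurs at $\omega=\omega_0$. If the orbitals are analytic, take $\cD=\cA\times\Omega$. Otherwise remove from this set the points at which $y_j=R_\mu$ for some $j,\mu$. For a segment $\Lambda$, the submersion property shows that the removed points in $\Lambda\times\Omega$ lie in finitely many manifolds of dimension at most $d-2$. Their projections to $\R^d$ have $(d-1)$-dimensional measure zero, as required.

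\emph{Type (NN).} Take $\cD=\cA\times\Omega$ and $\omega=\omega_0$. In the first determinant keep only the envelopes centred at $R_1=0$, and make the entries with $s_j\ne s_a$ vanish. Using the constant feature, let the lower block be $(e^{-a|x_j|})_{j,a>n}$. Its determinant $\chi$ is not identically zero by \eqref{eq:cheb}. For $2\le a\le n$, let column $a$ of the upper block be $(e^{-\alpha_a|x_j|})_j$. By the choice of $c$, its first column can be $(e^{-\alpha_1|x_j|})_j$ or $(g(x_j)e^{-\alpha_1|x_j|})_j$, while the other determinants vanish. This is again a core.

\emph{Type (FB).} Here we absorb $\cJ_\beta$ into $\Phi$ and $\beta$ into $\eta$, and take $\cD=\cA\times\Omega$. Set $\beta=\beta_0$. For any $v_2,\dots,v_N\in V$ there is $\eta$ such that the components of $\Phi_\eta$ span all the functions $|u,v_2,\dots,v_N\rangle$ with $u\in V$. Point evaluations span the dual of $V$. So any two or three independent functionals on $V$ can be extended by point evaluations to $N+1$ independent ones.

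For (A), the rank condition at $y$ is open, so after moving $y$ we may assume that evaluation at $y$ is nonzero on $V$. After relabelling the axes, $f(y),\partial_1f(y),\partial_2f(y)$ are independent functionals. Extend them by evaluations at $x_3,\dots,x_N$, and let $v_2,u_1,u_2,v_3,\dots,v_N\in V$ be a dual system, in this order. On the path $x_{1,2}=y\pm\varepsilon(\cos t,\sin t,0)$, $t\in[0,\pi]$, we get
\[
 \big(|u_1,v_2,\dots,v_N\rangle,\ |u_2,v_2,\dots,v_N\rangle\big)=2\varepsilon(\cos t,\sin t)+O(\varepsilon^2).
\]
This has no zero if $\varepsilon$ is small.

For (B), extend $f(y'),\Delta f(y')$ by evaluations at $x_2,\dots,x_N$, and take a dual system $v_1,u,v_2,\dots,v_N$. At $\x=(y',x_2,\dots,x_N)$ we have
\[
 |v_1,v_2,\dots,v_N\rangle=1,\qquad|u,v_2,\dots,v_N\rangle=0,\qquad\Delta|u,v_2,\dots,v_N\rangle=1 .
\]
The last identity holds because the first row of this determinant vanishes at $\x$, so that only $\Delta_{x_1}$ contributes. Hence one $2\times2$ minor of $(\Phi,\Delta\Phi)$ is a nonzero analytic function on the connected set $\cA\times\Omega$. It is nonzero almost everywhere.
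\end{proof}

\section{Existence of Moments}\label{sec:ex}
We now turn to upper bounds. They use neither determinants nor antisymmetry nor analyticity.

\subsection{Formulation of the Main Results}
Put $r_\Sigma(\x):=\min\{1,\operatorname{dist}(\x,\Sigma)\}$.

\begin{assumptions}\label{ass}
In Setting \ref{set:H} we consider two regularity conditions.
\begin{enumerate}[label=(R\arabic*)]
\item For each $\x\in\Omega$ the map $\theta\mapsto\psi_\theta(\x)$ is $C^4$. For each compact $Q\subset\Theta$ there is $G\in L^2(\R^d)$ such that on $\Omega$
\[
 |\cH\psi_\theta|,\ |\partial_{\theta_i}\psi_\theta|,\ |\partial^4_{\theta_i}\psi_\theta|\le G\qquad(\theta\in Q,\ i\in[P]).
\]
\item The map $(\theta,\x)\mapsto\psi_\theta(\x)$ is $C^\infty$ on $\Theta\times\Omega$. For each compact $Q\subset\Theta$ there are $C,\gamma>0$ such that on $Q\times\Omega$, for all $i\in[P]$ and all space derivatives $\partial_j$, $j\in[d]$,
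\[
 |\partial_{\theta_i}^k\psi_\theta|\le Ce^{-\gamma|\x|}\quad(0\le k\le4),\qquad
 |\partial_j^k\psi_\theta|\le Cr_\Sigma^{1-k}e^{-\gamma|\x|}\quad(k=2,4).
\]
\end{enumerate}
\end{assumptions}

Condition (R2) implies (R1). Indeed, $\Sigma$ is a finite union of affine subspaces of codimension three, so
\begin{equation}\label{eq:codim}
 \int r_\Sigma^{-s}e^{-\gamma|\x|}\,d\x<\infty\qquad(s<3,\ \gamma>0).
\end{equation}
Moreover $\cV e^{-\gamma|\x|}\in L^2$, because $\exp(-\gamma\sqrt{1+|\x|^2})\in H^2$.

To state the tail law, let
\[
 \cN_\theta:=\{\x\in\Omega:\psi_\theta=0,\ \nabla_\theta\psi_\theta\ne0\},\qquad
 \mathbf a_\theta:=(\cH\psi_\theta)\nabla_\theta\psi_\theta,\qquad
 d\sigma_\theta:=\frac{dS}{\|\psi_\theta\|_{L^2}^2\,|\nabla\psi_\theta|}.
\]
On $\cN_\theta$ we have $\mathbf a_\theta=-(\Delta\psi_\theta)\nabla_\theta\psi_\theta$, which does not involve the potential.

\begin{theorem}\label{thm:tail}
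Assume (R1). For almost every $\theta$ with $\psi_\theta\ne0$,
\begin{equation}\label{eq:weak}
 \sup_{t>0}\,t^{3/2}\,\Prob(|Z_\theta|>t)<\infty .
\end{equation}
Assume in addition that $\psi$ is $C^\infty$ on $\Theta\times\Omega$. Then for almost every $\theta$ with $\psi_\theta\ne0$, the gradient $\nabla\psi_\theta$ has no zero on $\cN_\theta$, and
\begin{equation}\label{eq:kappa}
 \lim_{t\to\infty}t^{3/2}\,\Prob(|Z_\theta|>t)=\kappa(\theta):=\frac23\int_{\cN_\theta}|\mathbf a_\theta|^{3/2}\,d\sigma_\theta<\infty .
\end{equation}
More generally, for every bounded continuous function $\varphi$ on $\R^P$ that vanishes near $0$,
\begin{equation}\label{eq:regvar}
 \lim_{t\to\infty}t^{3/2}\,\E\,\varphi(E_\theta W_\theta/t)=\int_{\cN_\theta}\int_0^\infty\varphi(v\,\mathbf a_\theta)\,v^{-5/2}\,dv\,d\sigma_\theta .
\end{equation}
\end{theorem}

The next theorem also covers the exceptional parameters.

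\begin{theorem}\label{thm:worst}
Assume (R2). Let $Q\subset\Theta$ be compact, with $\psi_\theta\ne0$ for all $\theta\in Q$. Then $\sup_{\theta\in Q}\E|Z_\theta|^p<\infty$ for every $0<p<5/4$.
\end{theorem}

Condition (R2) is easy to check in examples. Let $\mathbf r(\x)$ be the list of all distances $|x_i-x_j|$ and $|x_i-R_\mu|$. Call a function \emph{tempered} if it has the form $F(\theta,\x,\mathbf r(\x))$, where $F$ is smooth for $\mathbf r\ge0$ and each derivative of $F$ is polynomially bounded in $(\x,\mathbf r)$, locally uniformly in $\theta$.

This class contains $\log(1+r)/r$ for each distance $r$. It is closed under sums, products, $\tanh$ and softmax, and it contains the exponential of each of its elements that is bounded locally uniformly in $\theta$. The features of FermiNet and the Psiformer are therefore tempered. So are the Pad\'e--Jastrow factors $\exp\sum_{i<j}\beta_1|x_i-x_j|/(1+\beta_2|x_i-x_j|)$ with $\beta_2>0$, and the Jastrow factor of \cite{Psiformer} with positive parameters.

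\begin{corollary}\label{cor:exact}
Consider an ansatz of type (SJ) or (NN) whose Jastrow factor and features are tempered. Then (R2) holds, and for almost every $\theta$,
\[
 \Prob(|Z_\theta|>t)\sim\kappa(\theta)\,t^{-3/2}\qquad\text{with}\qquad0<\kappa(\theta)<\infty .
\]
In particular, for $p>0$ we have $\E|Z_\theta|^p<\infty$ if and only if $p<3/2$.
\end{corollary}
\begin{proof}
The functions $Y_{l,m}(x/|x|)|x|^l$ are polynomials. Expanding the determinants thus writes $\psi_\theta$ as a finite sum of tempered functions, each multiplied by a factor $\exp(-\sum_j\alpha_j\rho(x_j-R_{\mu_j}))$ with one positive exponent for every electron. For $k\ge1$, the $k$-th derivatives of a distance are $O(r_\Sigma^{1-k})$, so the chain rule gives (R2). Now combine Theorems \ref{thm:main} and \ref{thm:tail}.
\end{proof}

\subsection{Proof of the Main Results}
Both theorems rest on the following count.

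\begin{lemma}\label{lem:cover}
Let $m\ge1$ and $0<\delta\le1$. Let $g$ be a $C^m$ function on a compact interval of length at most $1$, with $|g^{(m)}|\le1$. Then $\{|g|>2\delta\}$ is covered by at most $C_m\delta^{-1/m}$ intervals on each of which $|g|>\delta$.
\end{lemma}
\begin{proof}
Divide the interval into $\lceil(2/\delta)^{1/m}\rceil$ equal pieces. On each piece, $g$ differs by at most $\delta/2$ from a Taylor polynomial $T$ of degree less than $m$. Within the piece, the set $\{|T|>3\delta/2\}$ consists of at most $2m$ intervals. It contains $\{|g|>2\delta\}$ and is contained in $\{|g|>\delta\}$.
\end{proof}

Assume (R1). Fix a closed cube $Q\subset\Theta$ of side at most $1$ with edges parallel to the axes, and a corresponding function $G$. After enlarging $G$, we may assume that $G\ge e^{-|\x|}$. For $i\in[P]$, an integer $k\ge0$ and $t\ge1$ put
\[
 A_{i,k}(\theta,t):=\big\{\x\in\Omega:\ 2^{-k-1}G<|\partial_{\theta_i}\psi_\theta|\le2^{-k}G,\quad t\,\psi_\theta^2<G\,|\partial_{\theta_i}\psi_\theta|\big\}.
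\]
For measurable $A\subset\Omega$ define the maximal function
\[
 T^A_{i,k}(\theta):=\sup_{t\ge1}\ t^{3/2}\int_{A\cap A_{i,k}(\theta,t)}\psi_\theta^2\,d\x .
\]
The integral is right-continuous in $t$. So the supremum can be taken over rational $t$, and $T^A_{i,k}$ is measurable.

\begin{lemma}\label{lem:maximal}
There is an absolute constant $C$ such that for all $\lambda>0$,
\[
 \big|\{\theta\in Q:T^A_{i,k}(\theta)>\lambda\}\big|\le\frac{C\,2^{-k/6}}{\lambda}\int_AG^2\,d\x .
\]
\end{lemma}
\begin{proof}
By Fubini's theorem we may fix all coordinates of $\theta$ except $s:=\theta_i$. Put $\delta:=2^{-k-2}$ and $f_\x(s):=\psi_\theta(\x)/G(\x)$. Apply Lemma \ref{lem:cover} to $f_\x'$ with $m=3$. On each of the resulting intervals $f_\x$ is monotone, with $|f_\x'|>\delta$. If $z$ minimizes $|f_\x|$ on the closure of such an interval, then $|f_\x(s)|\ge\delta|s-z|$ on it. Let $\mathcal Z_\x$ be the set of these points $z$. Then $\#\mathcal Z_\x\le C\delta^{-1/3}$.

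Let $\x\in A_{i,k}(s,t)$, and put $r:=2(\delta t)^{-1/2}$. We have $2\delta<|f_\x'(s)|\le4\delta$ and $tf_\x(s)^2<4\delta$. It follows that
\begin{equation}\label{eq:near}
 \operatorname{dist}(s,\mathcal Z_\x)<r\qquad\text{and}\qquad t^{3/2}\psi_\theta(\x)^2\le\frac{8\sqrt\delta}{r}\,G(\x)^2 .
\end{equation}
For each $s$ with $T^A_{i,k}(s)>\lambda$ we can therefore choose $t\ge1$ such that the corresponding radius $r_s$ and the set $A_s:=A\cap A_{i,k}(s,t)$ satisfy
\[
 \lambda r_s\le8\sqrt\delta\int_{A_s}G^2 .
\]
The radii are bounded. By Vitali's covering lemma there are countably many disjoint intervals $(s_j-r_{s_j},s_j+r_{s_j})$ whose fivefold dilates cover $\{T^A_{i,k}>\lambda\}$. If $\x\in A_{s_j}$, then the $j$-th interval contains a point of $\mathcal Z_\x$, by \eqref{eq:near}. So each $\x$ belongs to at most $C\delta^{-1/3}$ of the sets $A_{s_j}$. Consequently
\[
 |\{s:T^A_{i,k}(s)>\lambda\}|\le10\sum_jr_{s_j}\le\frac{C\,\delta^{1/2-1/3}}{\lambda}\int_AG^2 .\qedhere
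\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Countably many cubes $Q$ as above cover $\Theta$, so it suffices to treat one. Write $Y:=E_\theta W_\theta$. Since $Z_\theta-Y$ is deterministic, we may prove \eqref{eq:weak} and \eqref{eq:kappa} with $Y$ in place of $Z_\theta$.

\emph{Step 1: the upper bound.} If $|Y|>\sqrt P\,t$, then $t\psi_\theta^2<G|\partial_{\theta_i}\psi_\theta|$ at $X_\theta$ for some $i$. Hence, for all $t\ge1$ and all measurable $A\subset\Omega$,
\begin{equation}\label{eq:domination}
 \|\psi_\theta\|_{L^2}^2\ t^{3/2}\,\Prob\big(|Y|>\sqrt P\,t,\ X_\theta\in A\big)\le\sum_{i=1}^P\sum_{k\ge0}T^A_{i,k}(\theta).
\end{equation}
By Lemma \ref{lem:maximal}, each $T^\Omega_{i,k}$ is finite almost everywhere, and $|\{T^\Omega_{i,k}>2^{-k/12}\}|\le C2^{-k/12}$. The Borel--Cantelli lemma gives $\sum_{i,k}T^\Omega_{i,k}<\infty$ almost everywhere. This proves \eqref{eq:weak}.

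\emph{Step 2: reduction to compact sets.} Let $\Omega_l:=\{|\x|\le l,\ r_\Sigma\ge1/l\}$. For fixed $i,k$, the functions $T_{i,k}^{\Omega\setminus\Omega_l}$ decrease in $l$, and they tend to zero in measure by Lemma \ref{lem:maximal}. They therefore tend to zero almost everywhere. By Step 1 and dominated convergence for series, for almost every $\theta$,
\[
 \varepsilon_l:=\sum_{i=1}^P\Big(\sum_{k\ge0}T^{\Omega\setminus\Omega_l}_{i,k}(\theta)+\sum_{k\ge l}T^\Omega_{i,k}(\theta)\Big)\longrightarrow0\qquad(l\to\infty).
\]
The compact sets $K_l:=\{\x\in\Omega_l:|\nabla_\theta\psi_\theta|\ge2^{-l}e^{-|\x|}\}$ increase to the open set $\Omega_\theta':=\{\x\in\Omega:\nabla_\theta\psi_\theta\ne0\}$. On $\Omega_l\setminus K_l$ we have $|\partial_{\theta_i}\psi_\theta|<2^{-l}G$ for all $i$, so only indices $k\ge l$ occur there. Thus \eqref{eq:domination} gives
\begin{equation}\label{eq:tight}
 \sup_{t\ge1}\ t^{3/2}\,\Prob\big(|Y|>\sqrt P\,t,\ X_\theta\notin K_l\big)\le\varepsilon_l\,\|\psi_\theta\|_{L^2}^{-2}\longrightarrow0 .
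\end{equation}

\emph{Step 3: the limit on compact sets.} The set $\{(\theta,\x):\x\in\cN_\theta\}$ is a smooth hypersurface in $\Theta\times\Omega$. The critical points of its projection to $\Theta$ are the points with $\nabla\psi_\theta(\x)=0$. By Sard's theorem, $\nabla\psi_\theta\ne0$ on $\cN_\theta$ for almost every $\theta$. Fix a parameter with this property for which Steps 1 and 2 apply.

Let $\varphi\ge0$ be as in \eqref{eq:regvar}, and let $\zeta\in C_c(\Omega_\theta')$. On the support of $\zeta$ the function $\mathbf a_\theta$ is continuous and bounded. So there is $u_0$ such that $\zeta\varphi(\mathbf a_\theta/(t\psi_\theta^2))$ vanishes unless $|\psi_\theta|\le u_0t^{-1/2}$. For large $t$, the gradient $\nabla\psi_\theta$ is bounded away from zero on that part of the support. The coarea formula with the levels $\psi_\theta=ut^{-1/2}$ gives
\[
 t^{3/2}\,\E\big[\zeta(X_\theta)\varphi(Y/t)\big]
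 =\int_{-u_0}^{u_0}u^2\int_{\{\psi_\theta=ut^{-1/2}\}}\zeta\,\varphi(\mathbf a_\theta/u^2)\,d\sigma_\theta\,du .
\]
The inner integral is bounded and depends continuously on the level, as one sees by using $\psi_\theta$ as a local coordinate. We let $t\to\infty$ and substitute $v=u^{-2}$ on both half-lines. The limit is
\begin{equation}\label{eq:local}
 \int_{\cN_\theta}\zeta\int_0^\infty\varphi(v\,\mathbf a_\theta)\,v^{-5/2}\,dv\,d\sigma_\theta .
\end{equation}

\emph{Step 4: conclusion.} Choose an increasing sequence $\zeta_l\in C_c(\Omega_\theta')$ with $0\le\zeta_l\le1$ and $\zeta_l=1$ on $K_l$. By \eqref{eq:tight},
\[
 \lim_{l\to\infty}\ \limsup_{t\to\infty}\ t^{3/2}\,\E\big[(1-\zeta_l(X_\theta))\varphi(Y/t)\big]=0 .
\]
Monotone convergence in \eqref{eq:local} now gives \eqref{eq:regvar} for $\varphi\ge0$. The limit is finite by Step 1, and the general case follows by linearity. Finally, $\int_0^\infty\mathbf 1\{v|\mathbf a|>r\}v^{-5/2}dv=\frac23(|\mathbf a|/r)^{3/2}$ is continuous in $r>0$. Approximating the indicator of $\{|z|>1\}$ from above and below by continuous functions yields \eqref{eq:kappa}.
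\end{proof}

For Theorem \ref{thm:worst} we apply Lemma \ref{lem:cover} in the space variables. The resulting estimate takes the place of the Weierstrass preparation argument in \cite[Section 3]{GN}. Its constant does not depend on the number or the order of the zeros, which allows us to sum over infinitely many cubes.

\begin{lemma}\label{lem:onedim}
Let $1<p<5/4$, and let $f$ be $C^4$ on a compact interval of length $\ell$, with $|f''|\le A$ and $|f^{(4)}|\le A\ell^{-2}$. Then
\[
 \frac1\ell\int_{\{f\ne0\}}|f''|^p|f|^{2-2p}\le C_p\,A^{2-p}\ell^{4-4p}.
\]
\end{lemma}
\begin{proof}
Replacing $f$ by $f(\ell\,\cdot)/(A\ell^2)$ reduces the claim to $A=\ell=1$. Consider a subinterval on which $|f''|>\delta$, and let $\lambda>0$. The set where $|f'|\le\sqrt{\lambda\delta}$ has length at most $2\sqrt{\lambda/\delta}$. Its complement consists of at most two intervals, and on each of them $\{|f|\le\lambda\}$ has length at most $2\sqrt{\lambda/\delta}$. So $|\{|f|\le\lambda\}|\le6\sqrt{\lambda/\delta}$ on the subinterval. Since $2p-2<1/2$, the integral of $|f|^{2-2p}$ over it is at most $C_p\delta^{2-2p}$.

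By Lemma \ref{lem:cover} with $g=f''$ and $m=2$, the set $\{2\delta<|f''|\le4\delta\}$ is covered by $C\delta^{-1/2}$ such subintervals. It therefore contributes at most
\[
 C_p\,\delta^{p}\,\delta^{2-2p}\,\delta^{-1/2}=C_p\,\delta^{3/2-p}.
\]
Now sum over $\delta=2^{-k-2}$, $k\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
We may assume that $p>1$. The norm $\|\psi_\theta\|_{L^2}$ is continuous in $\theta$, and hence bounded below on $Q$. By the Cauchy--Schwarz inequality, $\E[E_\theta]$ and $\E[W_\theta]$ are bounded on $Q$. So it suffices to bound
\[
 \int_{\{\psi_\theta\ne0\}}|\cH\psi_\theta|^p\,|\nabla_\theta\psi_\theta|^p\,|\psi_\theta|^{2-2p}\,d\x .
\]
The potential contributes at most $C\int|\cV|^pe^{-2\gamma|\x|}\,d\x$, which is finite because $p\le2$.

For the Laplacian, take a dyadic Whitney decomposition of $\Omega$ \cite[Chapter VI]{Stein}, and cut its large cubes into unit cubes. Each resulting cube $D$ has side $\ell\le1$, and $r_\Sigma$ is comparable to $\ell$ on $D$. Let $\mathbf z$ be its centre. By (R2), Lemma \ref{lem:onedim} applies on every axis-parallel segment across $D$, with $A=C\ell^{-1}e^{-\gamma|\mathbf z|}$. Also $|\nabla_\theta\psi_\theta|\le Ce^{-\gamma|\mathbf z|}$ on $D$. Hence, for every $j\in[d]$ and $\theta\in Q$,
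\[
 \int_{D\cap\{\psi_\theta\ne0\}}|\partial_j^2\psi_\theta|^p\,|\nabla_\theta\psi_\theta|^p\,|\psi_\theta|^{2-2p}
 \le C\ell^{d}\,\ell^{2-3p}e^{-2\gamma|\mathbf z|}\le C\int_Dr_\Sigma^{2-3p}e^{-2\gamma|\x|}\,d\x .
\]
Since $3p-2<3$, the sum over all cubes is finite by \eqref{eq:codim}.
\end{proof}

\section{Fluctuations of the Empirical Gradient}\label{sec:stable}
Let $(E_k,W_k)$, $k\in[n]$, be independent copies of $(E_\theta,W_\theta)$, with sample means $\bar E_n$ and $\bar W_n$. The unclipped estimator of the gradient $2\E[Z_\theta]$ is
\[
 \hat G_n:=\frac2n\sum_{k=1}^nE_kW_k-2\bar E_n\bar W_n .
\]

\begin{theorem}\label{thm:stable}
Assume (R2). For almost every $\theta$ with $\psi_\theta\ne0$, the vector $n^{1/3}(\hat G_n-2\E[Z_\theta])$ converges in distribution to $2S_\theta$, where
\begin{equation}\label{eq:stable}
 \E\,e^{i\xi\cdot S_\theta}=\exp\Big(-\frac{2\sqrt{2\pi}}{3}\int_{\cN_\theta}|\xi\cdot\mathbf a_\theta|^{3/2}\big(1+i\operatorname{sgn}(\xi\cdot\mathbf a_\theta)\big)\,d\sigma_\theta\Big),\qquad\xi\in\R^P .
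\end{equation}
For the ans\"atze of Corollary \ref{cor:exact} and almost every $\theta$, we have $S_\theta\ne0$ almost surely.
\end{theorem}
\begin{proof}
Fix $\theta$ as in Theorem \ref{thm:tail}, and put $Y:=E_\theta W_\theta$ and $t_n:=n^{2/3}$. The variables $E_\theta$ and $W_\theta$ have finite variance, so $\bar E_n\bar W_n-\E[E_\theta]\E[W_\theta]$ is $O(n^{-1/2})$ in probability. It remains to show that $t_n^{-1}\sum_k(E_kW_k-\E Y)$ converges to $S_\theta$.

Let $\varphi_\xi(z):=e^{i\xi\cdot z}-1-i\xi\cdot z$. Then $|\varphi_\xi(z)|\le C\min\{|z|,|z|^2\}$. Integrating the tail bound \eqref{eq:weak} gives, for $0<\varepsilon<1$,
\[
 n\,\E\big[|Y/t_n|^2;\ |Y|\le\varepsilon t_n\big]+n\,\E\big[|Y/t_n|;\ |Y|\ge t_n/\varepsilon\big]\le C\sqrt\varepsilon .
\]
We may therefore cut $\varphi_\xi$ off near $0$ and near infinity, apply \eqref{eq:regvar}, and remove the cutoff using $\kappa(\theta)<\infty$. This shows that
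\[
 n\,\E\,\varphi_\xi(Y/t_n)\longrightarrow\Upsilon(\xi):=\int_{\cN_\theta}\int_0^\infty\varphi_\xi(v\,\mathbf a_\theta)\,v^{-5/2}\,dv\,d\sigma_\theta .
\]
Hence $\E e^{i\xi\cdot Y/t_n}=1+i\xi\cdot\E Y/t_n+(\Upsilon(\xi)+o(1))/n$. Since $n/t_n^2\to0$, the characteristic function of the centred sum converges to $e^{\Upsilon(\xi)}$. The identity
\[
 \int_0^\infty(e^{ivu}-1-ivu)\,v^{-5/2}\,dv=\Gamma(-\tfrac32)(-iu)^{3/2}=-\frac{2\sqrt{2\pi}}3|u|^{3/2}(1+i\operatorname{sgn}u)
\]
turns this limit into \eqref{eq:stable}, and L\'evy's continuity theorem gives the convergence. If $\kappa(\theta)>0$, then some coordinate of $S_\theta$ has an integrable characteristic function, and hence a density.
\end{proof}

\section{Conclusion}
Heavy tails in fermionic VMC do not depend on a large orbital basis. They occur at almost every parameter as soon as the orbitals contain one $s$ shell and one $p$ shell with a variable exponent, and they persist for backflow, FermiNet and the Psiformer. For the standard Slater--Jastrow and neural ans\"atze, with their cusps and exponential decay, the gradient estimator has tail index exactly $3/2$ almost everywhere, and it has all moments below $5/4$ everywhere. The error of the unclipped gradient estimator is then of exact order $n^{-1/3}$, so asymptotically it takes eight times as many independent samples to halve it.

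\end{document}
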